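# The Critical Radius of Reed–Solomon Proximity Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Sasson, Carmon, Ishai, Kopparty and Saraf proved that, below the Johnson bound, a degree-$l$ curve of words with many points close to a Reed–Solomon (RS) code is close to the code everywhere. We ask up to which distance "many" can mean a constant, independent of the blocklength, if an arbitrarily small loss in distance is allowed. We call this distance the *critical radius*.

We first construct an example. In characteristic $p$, for $l\ge p$, every sufficiently long full-length RS code of rate $\rho\ge p/(2l)$ has a degree-$l$ curve with one point at the maximal distance $1-\rho$ and all other points within $\frac{1-\rho}{2}+\frac{p}{4l}+o(1)$.

We then prove a converse. Together, the two results show that for every fixed rate and characteristic the critical radius is $\frac{1-\rho}{2}+\Theta(1/l)$. On ranges of rates, examples and converse match exactly. For lines over arbitrary fields, the critical radius is $\frac47(1-\rho)$ when $\frac18\le\rho\le\frac3{10}$, and we determine it on infinitely many other intervals. In characteristic 2, with $K=l+1$ a power of two, it is $\frac{2K}{4K-1}(1-\rho)$ when $\frac1{4K}\le\rho\le\frac27$. At these radii the number of exceptional points jumps from constant to linear in the blocklength.

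## 1 Introduction

A verifier who must check that words $u_0,\dots,u_l$ are all close to a linear code usually checks one random combination of them. In FRI, and in batch tests that save randomness, this combination is a random point of the curve
$$u(z)=u_0+zu_1+\dots+z^lu_l,\qquad z\in\mathbb F_q .$$
The error of this step is governed by the number of *exceptional* $z$, those for which $u(z)$ is close to the code although the batch is far from it.

For RS codes of length $n$ and rate $\rho$, Ben-Sasson, Carmon, Ishai, Kopparty and Saraf [BCIKS20] bounded this number by $ln$ up to the unique decoding radius $\frac{1-\rho}2$, and by $O(ln^2)$ at any fixed distance below the Johnson bound $1-\sqrt\rho$. The second bound has since been improved to $O(ln)$ [BCHKS25, DKT26]. These bounds cost $\log n$ bits of soundness, and they say nothing when $q=n$.

A factor of $n$ is unavoidable if no loss in distance is allowed [BCIKS20, Remark 1.2]. With an arbitrarily small constant loss it can disappear. There are only $O(1)$ exceptions below the unique decoding radius [BCHKS25], and for lines also below $1-\sqrt[3]\rho$ [BGKS20].

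On the other hand, [BGKS20] gives a line with $\Omega(n)$ exceptions and constant loss, at rate $\frac18$ and distance $\frac12$. Li, Xing, Yuan and Zhu [LXYZ26] recently adapted it to high rates, in the setting of algebraic geometry codes. So constant error can fail well before the Johnson bound, and we are led to the following question.

> *For a given rate and curve degree, at what distance does the number of exceptions start to grow with the blocklength?*

Other recent work studies distances beyond the Johnson bound [Jer26, AGG26], or lowers the error by changing the way words are combined [CWYZ26]. Our question concerns the original test in its original range.

### 1.1 The critical radius

The code $V=\mathrm{RS}[\mathbb F_q,\mathcal D,k]$ consists of the polynomials of degree at most $k$, evaluated on a set $\mathcal D\subseteq\mathbb F_q$ of size $n$. Its rate is $(k+1)/n$. We write $\Delta$ for relative Hamming distance. For $\mathbf u=(u_0,\dots,u_l)$ put
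$$S_\delta(\mathbf u)=\{z\in\mathbb F_q:\Delta(u(z),V)\le\delta\}.$$
Let $\Delta(\mathbf u,V)$ be the least fraction of coordinates whose removal makes every $u_i$ agree with a codeword. An upper bound on $\Delta(\mathbf u,V)$ is the *correlated agreement* of [BCIKS20], and it bounds $\Delta(u(z),V)$ for every $z$.

**Definition 1.1 (Critical radius).** Fix $l\ge1$ and $\rho\in(0,1)$. A distance $\delta\in(0,1-\rho)$ is *good* if for every $\gamma>0$ there is a constant $C$ such that, for every RS code $V$ of rate at most $\rho$ and every $\mathbf u$,
$$|S_\delta(\mathbf u)|>C\quad\Longrightarrow\quad\Delta(\mathbf u,V)\le\delta+\gamma .$$
The *critical radius* $\delta^*_l(\rho)$ is the supremum of those $\delta_0\le 1-\rho$ for which all $\delta<\delta_0$ are good. We write $\delta^*_{l,p}(\rho)$ when only fields of characteristic $p$ are considered, so $\delta^*_l\le\delta^*_{l,p}$.

Our examples violate goodness in a strong way. We say that $\delta$ *fails linearly* if, for some $c>0$, there are arbitrarily long RS codes of dimension $\lfloor\rho n\rfloor$, over fields of size $O(n)$, with curves satisfying
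$$|S_\delta(\mathbf u)|\ge cn\qquad\text{and}\qquad\Delta(u_0,V)\ge\delta+c.$$

### 1.2 Unique decoding is a barrier for curves

No word is farther than $1-\rho$ from an RS code of rate $\rho$. Our first result gives a curve through a word at this maximal distance, all of whose other points are at about half that distance.

**Theorem 1.2 (A curve that halves distance).** Let $p$ be a prime, let $l\ge p$, and let $q\ge4(l+1)$ be a power of $p$. Let $V=\mathrm{RS}[\mathbb F_q,\mathbb F_q,k]$ have rate $\rho\in[\frac p{2l},1)$. There is a curve of degree at most $l$ with $\Delta(u(0),V)=1-\rho$ and
$$\Delta(u(z),V)\le\frac{1-\rho}2+\frac p{4l}+\sqrt{\frac{\ln q}{q}}\qquad\text{for every }z\ne0 .$$

The dependence on $l$ has the right order.

**Theorem 1.3 (All rates).** For all $l\ge1$ and $\rho\in(0,1)$,
$$\delta^*_l(\rho)\ge\frac{1-\rho}2+\frac{(1-\rho)^3}{128\,l}.$$
For every prime $p$ and every $l\ge p/\rho$,
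$$\delta^*_{l,p}(\rho)\le\frac{1-\rho}2+\frac p{4l}.$$

So for each fixed degree, constant error extends strictly past unique decoding, at every rate and over every field. No distance past unique decoding is good for all degrees.

### 1.3 Exact values

FRI with folding factor $K=2^j$ uses curves of degree $K-1$. In characteristic 2 we locate their critical radius exactly on a range of rates.

**Theorem 1.4 (Curves over binary fields).** Let $K\ge2$ be a power of two and let $\frac1{5K}\le\rho\le\frac27$. Then
$$\delta^*_{K-1,\,2}(\rho)=\max\Big\{1-2K\rho,\ \frac{2K}{4K-1}(1-\rho)\Big\}.$$
Every larger $\delta<1-\rho$ fails linearly in characteristic 2.

| $\rho$ | unique decoding | $K=16$ | $K=8$ | $K=4$ | $K=2$ | Johnson |
|---|---|---|---|---|---|---|
| 1/4 | 3/8 | 8/21 | 12/31 | 2/5 | 3/7 | 1/2 |
| 1/8 | 7/16 | 4/9 | 14/31 | 7/15 | 1/2 | 0.646… |
| 1/16 | 15/32 | 10/21 | 15/31 | 1/2 | open | 3/4 |

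To our knowledge, the only critical radius in this table known before is the one for $\rho=\frac18$ and $K=2$.

**Theorem 1.5 (Lines over all fields).** Let $r$ be a prime power. Put $\tau_2=\frac25$, and $\tau_r=\frac{r^2+r+1}{r^2(r+2)}$ for $r\ge3$. For every $t\in[\tau_r,\frac1r]$,
$$\delta_1^*\Big(\frac t{r^2}\Big)=1-t\qquad\text{and}\qquad\delta_1^*\Big(1-2t+\frac t{r^2}\Big)=t .$$
At each of these rates $\rho$, every larger $\delta<1-\rho$ fails linearly in the characteristic of $\mathbb F_r$. In particular,
$$\delta^*_1(\rho)=\max\{1-4\rho,\ \tfrac47(1-\rho)\}\qquad\text{for }\tfrac1{10}\le\rho\le\tfrac3{10}.$$

**Remark 1.1 (What remains open).** These intervals do not cover all rates. At rate $\frac12$ we obtain only $0.2619<\frac{11}{42}\le\delta_1^*\le\frac9{34}<0.2648$. Our examples use fields of fixed characteristic, and give no limitation for prime fields. We have not optimized the constants $C$.

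**Organization.** Section 2 outlines the proofs, and Section 3 gives consequences for batch testing. Section 4 contains the examples and Section 5 the converse. Section 6 compares them and completes the proofs of Theorems 1.3–1.5.

## 2 Proof overview

**The examples.** We need many polynomials, each with many roots, whose high-order coefficients lie on one curve of low degree. In characteristic 2 we use subspace polynomials of hyperplanes, in the tradition of [BKR10, BGKS20]. In odd characteristic we use translates of the set of squares. There Euler's criterion equates a polynomial of low degree in $z$ with a polynomial of low degree in $X$, on half of the field. Multiplying by a fixed polynomial with many roots then moves an example to other rates.

**The converse.** As in [BCIKS20], we run the Guruswami–Sudan interpolation [GS99] on the formal word $w(x,Z)=\sum_i u_i(x)Z^i$. As in [BCHKS25], the resulting polynomial has bounded degree in $Y$ and $Z$. Suppose an irreducible factor $R(X,Y,Z)$, of $Y$-degree $d$, accounts for very many nearby codewords. Let $m_x$ be its multiplicity at $(x,w(x,Z))$. We constrain the $m_x$ in two opposite directions.

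First, agreement is spread evenly over the $d$ sheets of the surface $R=0$. A typical coordinate $x$ lies in at most about an $m_x/d$ fraction of the agreement sets, so the multiplicities must be large.

Second, along $Y=w(x,Z)$ the surface contains a curve of degree at most $l$ in $Z$. Unless $R$ is itself of the form $Y-v(X,Z)$ with $\deg_Zv\le l$, this is a nontrivial condition. It yields a polynomial of controlled degree that vanishes to high order at each such point, so the multiplicities must be small.

The resulting inequality is tight for the hyperplane examples behind Theorems 1.4 and 1.5.

**Related ideas.** The first step is an elementary analogue of the equidistribution of points of small height [SUZ97]. The second resembles the classical flecnode polynomial (see [GK15]) and the method of Stöhr and Voloch [SV86]. We track Hensel denominators as in [BCIKS20, Claim A.2], but we lift in $Z$ for boundedly many steps, where that paper lifts in $X$ for order $n$ steps.

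## 3 Consequences for batch testing

**Independent coefficients versus powers.** Let $\delta<\delta_1^*(\rho)$, and suppose an affine space contains a word $u^*$ at distance more than $\delta+\gamma$ from $V$. Each line through $u^*$ has at most $C$ points that are $\delta$-close. Hence at most a $C/(q-1)$ fraction of the space is $\delta$-close.

Now fix any rate and characteristic. By Theorem 1.3 we can choose $\delta$ strictly between $\frac{1-\rho}2$ and $\delta_1^*(\rho)$. Take the words of Theorem 1.2 with $l$ a large constant and $q\to\infty$. A combination with independent uniform coefficients is $\delta$-close with probability $O(1/q)$. A combination with coefficients $1,z,\dots,z^l$ is $\delta$-close with probability $1-1/q$.

**The bound $O(ln)$ is tight even with constant loss.** Fix $p$, $\rho$ and any $\delta\in(\frac{1-\rho}2,1-\sqrt\rho)$. Theorem 1.2 gives curves of some fixed degree $l_0$ with $n-1$ points that are $\delta$-close. For $l\ge2l_0$, choose $m$ prime to $p$ among $\lfloor l/l_0\rfloor$ and $\lfloor l/l_0\rfloor-1$. Pass to an extension field containing all $m$-th roots of the elements of $\mathbb F_q^*$. The curve $u(z^m)$ has degree at most $l$ and has $m(n-1)=\Omega(ln)$ close points. The word $u_0$ built in Section 4.3 has degree exactly $k+1$, so it remains maximally far.

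## 4 Curves with Many Exceptional Points

### 4.1 Hyperplanes

Let $r$ be a prime power and $j\ge1$. Let $\mathcal D_1\subseteq\mathbb F_q$ be an $\mathbb F_r$-subspace of size $n_1\ge r^{j+2}$ whose vanishing polynomial has the form
$$\Lambda(X)=X^{n_1}+(\text{terms of degree}\le n_1/r^{j+1}).\tag{4.1}$$
This holds for $\mathcal D_1=\mathbb F_q$. It also holds for the kernel of the trace from $\mathbb F_q$ to a subfield $\mathbb F_{r^c}$ with $c>j$. Put $h=n_1/r^{j+1}$ and $l_i=(r^i-1)/(r-1)$.

**Lemma 4.1.** There are $(n_1-1)/(r-1)$ values $z\in\mathbb F_q^*$ with the following properties.

1. The polynomial $\sum_{i=0}^jz^{l_i}X^{r^ih}$ agrees with a polynomial of degree at most $h/r$ on $n_1/r$ points of $\mathcal D_1$.
2. If $j=1$, then $-X^{(r-1)^2h}+zX^{(r-1)rh}$ agrees with a polynomial of degree at most $(r-2)rh+h/r$ on $n_1-n_1/r$ points of $\mathcal D_1$.

Item 1 with $r=2$ and $j=1$ is the example of [BGKS20]. Item 2 is the polynomial identity behind [LXYZ26, Theorem 1.6].

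*Proof.* Let $H$ be a linear hyperplane of $\mathcal D_1$. Its vanishing polynomial is $\mathbb F_r$-linearized, say $L=\sum_{i\ge0}a_iX^{n_1/r^{i+1}}$ with $a_0=1$. Multiplying over the cosets of $H$ gives $\Lambda=L^r-\kappa L$ for some $\kappa\in\mathbb F_q^*$.

The scalar $\kappa$ determines $H$. Indeed, $(L-L')^r=\kappa(L-L')$ forces $L-L'$ to be constant, and hence zero. Define $z$ by $z^{-r^j}=\kappa$, so that distinct hyperplanes give distinct $z$.

By (4.1), $a_i^r=\kappa a_{i-1}$ for $1\le i\le j$. Induction gives $a_i=z^{l_{j-i}-l_j}$. Therefore
$$z^{l_j}L=\sum_{i=0}^jz^{l_i}X^{r^ih}+(\text{degree}\le h/r).$$
This polynomial vanishes on $H$, which proves Item 1.

For $j=1$ we have $L=X^{rh}+z^{-1}X^h+(\text{degree}\le h/r)$. Since $r-1=-1$ in $\mathbb F_q$,
$$z(L^{r-1}-\kappa)=zX^{(r-1)rh}-X^{(r-1)^2h}+\big(\text{degree}\le(r-2)rh+h/r\big).$$
The left side is $z\Lambda/L$, which vanishes on $\mathcal D_1\setminus H$. ∎

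### 4.2 Quadratic residues

**Lemma 4.2.** Let $q=hM$, where $h,M>1$ are powers of an odd prime, and put $m=(M+1)/2$. For every $z\in\mathbb F_q^*$, the polynomial
$$\frac{(1+zX^h)^m-1}{z}=mX^h+\sum_{i=1}^{m-1}\binom m{i+1}z^iX^{h(i+1)}$$
agrees with a polynomial of degree $(h+1)/2$ on at least $(q+1)/2$ points of $\mathbb F_q$.

*Proof.* Write $z=-\zeta^{-h}$, so that $1+zX^h=z(X-\zeta)^h$. We have $hm=\frac{q-1}2+\frac{h+1}2$. So whenever $x-\zeta$ is zero or a square,
$$(1+zx^h)^m=z^m(x-\zeta)^{(h+1)/2}.$$
The required polynomial is $z^{m-1}(X-\zeta)^{(h+1)/2}-z^{-1}$. ∎

### 4.3 Proof of Theorem 1.2

If $p=2$, apply Item 1 of Lemma 4.1 with $r=2$, $\mathcal D_1=\mathbb F_q$, and the largest $j$ such that $2^j\le l+1$. If $p$ is odd, apply Lemma 4.2 with $M$ the largest power of $p$ not exceeding $2l+1$, noting that $m\ne0$ in $\mathbb F_q$.

In both cases we obtain polynomials $U_0,\dots,U_l$ with $\deg U_0=h\le\frac{pq}{2l}$. For each $z\ne0$, the polynomial $\sum_i z^iU_i$ agrees with some $P_z$ of degree less than $h$, on a set $A_z$ of size at least $q/2$.

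Choose a uniformly random set $T\subseteq\mathbb F_q$ of size $k+1-h\ge0$. Let $\Pi=\prod_{x\in T}(X-x)$, and let $u_i$ be the evaluation of $\Pi U_i$.

Since $\Pi U_0$ has degree exactly $k+1$, it agrees with any codeword on at most $k+1$ points. Interpolation attains this number, so $\Delta(u(0),V)=1-\rho$.

For $z\neq0$, the word $u(z)$ agrees with the codeword $\Pi P_z$ on $T\cup A_z$. The expected number of remaining points is at most $(q-|T|)/2$. By Hoeffding's inequality for sampling without replacement, the number exceeds this by more than $\sqrt{q\ln q}$ with probability at most $q^{-2}$. So some $T$ works for all $z$. Finally,
$$\frac{q-|T|}{2q}=\frac{1-\rho}2+\frac h{2q}\le\frac{1-\rho}2+\frac p{4l}.\qquad∎$$

### 4.4 Changing the rate

Each item of Lemma 4.1 gives a curve $\sum_i z^iU_i$ and numbers $\rho_1<\beta_1<\alpha_1$. The nearby polynomials have degree at most $\rho_1n_1$, the degree of $U_0$ is $\beta_1n_1$, and the agreement is $\alpha_1n_1$.

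| | curve degree | $\rho_1$ | $\beta_1$ | $\alpha_1$ |
|---|---|---|---|---|
| Item 1 | $l_j$ | $r^{-j-2}$ | $r^{-j-1}$ | $r^{-1}$ |
| Item 2 | $1$ | $1-2r^{-1}+r^{-3}$ | $(1-r^{-1})^2$ | $1-r^{-1}$ |

**Lemma 4.3.** Take either row and any $\rho\in(0,1)$. Put $\lambda_0=\min\{\frac\rho{\rho_1},\frac{1-\rho}{1-\rho_1}\}$. For curves of that degree, in the characteristic of $\mathbb F_r$, a distance $\delta$ fails linearly whenever
$$0<1-\rho-\delta<\lambda_0(\alpha_1-\rho_1).$$

*Proof.* Choose $\lambda\in(0,\lambda_0)$ with
$$\lambda(\beta_1-\rho_1)<1-\rho-\delta<\lambda(\alpha_1-\rho_1).$$
Fix $c>j$ with $r^c>2/\lambda$. Let $q$ be a large power of $r^c$, and let $\mathcal D_1$ be the kernel of the trace to $\mathbb F_{r^c}$. Set $n=\lceil n_1/\lambda\rceil$ and $k=\lfloor\rho n\rfloor-1$. Then $n\le q=O(n)$. Since $\lambda<\lambda_0$, for large $q$ we have $0\le k-\rho_1n_1\le n-n_1$.

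Choose $\mathcal D\supseteq\mathcal D_1$ of size $n$, and $T\subseteq\mathcal D\setminus\mathcal D_1$ of size $k-\rho_1n_1$. Let $u_i$ be the evaluation of $U_i\prod_{x\in T}(X-x)$.

For each of the $\Omega(n)$ values of $z$ in Lemma 4.1, the word $u(z)$ agrees with a codeword on at least $k+(\alpha_1-\rho_1)n_1\ge(1-\delta)n$ points. The word $u_0$ comes from a polynomial of degree exactly $k+(\beta_1-\rho_1)n_1>k$. This degree bounds its agreement with any codeword, and it is $(1-\delta-\Omega(1))n$. ∎

## 5 Correlated Agreement below the Critical Radius

For $d\ge1$, let $\varphi_d$ be the piecewise linear function on $[0,1]$ that interpolates $t(1-t)$ at the multiples of $1/d$. It is concave, 1-Lipschitz and symmetric about $\frac12$. Moreover,
$$\varphi_d(t)\le\min\{t(1-t),\ t(1-1/d)\}.\tag{5.1}$$

Put $\theta_d=d(2l-1)+1$. We make one exception in the *binary case*, where the field has characteristic 2 and $l+1$ is a power of two. There we put $\theta_2=2l+1$. Define
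$$\sigma_d(t)=\frac{d\,\theta_d}{(d-1)\theta_d+1}\,\varphi_d(t).$$

Let $\mathbb F$ be a field, let $\mathcal D\subseteq\mathbb F$ have size $n$, and let $w(x,Z)=\sum_{i=0}^lu_i(x)Z^i$. A *close pair* $(z,P)$ consists of $z\in\mathbb F$ and $P\in\mathbb F[X]$ of degree at most $k$, such that $P(x)=w(x,z)$ for at least $(1-\delta)n$ points $x\in\mathcal D$.

**Theorem 5.1.** Suppose $0<\delta<1-\sqrt\rho$ and $1-\rho-\delta>\sigma_d(\delta)$ for all $d\ge2$. There is $C=C(l,\rho,\delta)$ with the following property. Whenever $k\le\rho n$, there is a list of at most $C$ polynomials $v\in\mathbb F[X,Z]$, with $\deg_Xv\le k$ and $\deg_Zv\le l$, such that all but at most $C$ close pairs satisfy $P=v(X,z)$ for some $v$ in the list.

### 5.1 Preliminaries

We may take $\mathbb F$ algebraically closed and $k=\lfloor\rho n\rfloor$. To return to the original field and degree, discard each $v$ that accounts for at most $l$ of the original pairs. The remaining $v$ have the right coefficients and degree, by Lagrange interpolation in $Z$.

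We may also take $n\ge2/\rho$, so that $k\ge\rho n/2$. Indeed, $l+1$ close pairs with the same agreement set interpolate to one $v$ that accounts for all pairs with that set. So $C=l2^n$ always works.

Write $\alpha=1-\delta$. A small constant $\xi>0$, depending only on $l,\rho,\delta$, is fixed in Step 5. Implied constants may depend on $l,\rho,\delta,\xi$. Those of Step 1, and the constants named $C_0,C_1$, do not depend on $\xi$.

For $G\in\mathbb F[X,Y,Z]$ we use three notions.

- $G$ is *bounded* if its total degree in $Y,Z$ is $O(1)$.
- $\operatorname{wdeg}G$ is its degree when $X,Y,Z$ have weights $1,k,0$.
- The *local coordinates* at $x\in\mathcal D$ are $X'=X-x$ and $Y'=Y-w(x,Z)$. The multiplicity $\operatorname{mult}_xG$ is the least total degree in $X',Y'$ of a term of $G\in\mathbb F[Z][X',Y']$.

If $\deg P\le k$, then $G(X,P(X),z)$ has degree at most $\operatorname{wdeg}G$. It vanishes to order at least $\operatorname{mult}_xG$ at each $x$ with $P(x)=w(x,z)$.

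We need the polynomial form of Siegel's lemma.

**Lemma 5.2.** Consider $a$ homogeneous linear equations in $b>a$ unknowns, with coefficients in $\mathbb F[Z]$ of degree at most $h$. They have a nonzero solution in $\mathbb F[Z]^b$ of degree at most $ha/(b-a)$.

*Proof.* Let $t=\lfloor ha/(b-a)\rfloor$. A solution of degree at most $t$ has $b(t+1)$ coefficients, subject to $a(t+h+1)<b(t+1)$ linear conditions. ∎

### 5.2 Step 1: Interpolating and choosing a factor

Since $\alpha^2>\rho$, there is a positive integer $\mu$ with $\mu\alpha^2/\rho\ge\mu+2$. We seek $Q\ne0$ with $\operatorname{wdeg}Q<\mu\alpha n$ and $\operatorname{mult}_xQ\ge\mu$ for all $x\in\mathcal D$.

Over $\mathbb F[Z]$, this is a system of $\mu(\mu+1)n/2$ equations with coefficients of degree $O(1)$. The number of unknowns is at least $(\mu\alpha n)^2/(2k)\ge\mu(\mu+2)n/2$. Lemma 5.2 gives a bounded solution $Q$, from which we remove all factors lying in $\mathbb F[Z]$.

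For a close pair, $Q(X,P(X),z)$ has more zeros than its degree, so it is zero. Hence some irreducible factor $R$ of $Q$ satisfies $R(X,P(X),z)=0$. This factor involves $Y$, since otherwise $Z-z$ would divide $Q$.

There are $O(1)$ such factors. Fix one, and write
$$d=\deg_YR,\qquad W_R=\operatorname{wdeg}R=dk+e,\qquad m_x=\operatorname{mult}_xR .$$
Then $e\ge0$ and $W_R=O(n)$. Also $m_x\le d$, because $R(x,Y,Z)\ne0$.

Call $R$ *trivial* if it is an $\mathbb F(X)$-multiple of $Y-v$, with $v$ as in Theorem 5.1. It suffices to show that a nontrivial $R$ vanishes on only $O(1)$ close pairs.

Each $z$ occurs in at most $d$ of these pairs. So suppose that $R$ is nontrivial and vanishes on close pairs $(z,P_z)$ for all $z$ in a set $S$ of size $N$, where $N$ exceeds a sufficiently large constant. We will reach a contradiction.

Write $G[z]=G(X,P_z(X),z)$. Let $A_z$ be the agreement set of $(z,P_z)$, and let $\pi_x$ be the fraction of $z\in S$ with $x\in A_z$. Then $\sum_x\pi_x\ge\alpha n$.

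**Claim 5.3.** If $G$ is bounded and $R\nmid G$, then $G[z]=0$ for only $O(1)$ values $z\in S$.

*Proof.* By Gauss's lemma, $R$ and $G$ are coprime in $\mathbb F(X)[Y,Z]$. Apply Bézout's theorem to the points $(P_z,z)\in\mathbb F(X)^2$. ∎

**Claim 5.4.** For each integer $W\ge W_R$ there is a set $\mathcal M_W$ of at least $W_R(W-W_R)/k$ monomials $X^iY^j$, of weighted degree at most $W$, such that $R$ divides no nonzero $\mathbb F[Z]$-combination of them.

*Proof.* Order monomials by weighted degree and then by $Y$-degree. Take those of weight at most $W$ that are not divisible by the leading monomial of $R$. The omitted monomials correspond bijectively to the monomials of weight at most $W-W_R$. So the number taken is
$$\sum_{t=W-W_R+1}^W(\lfloor t/k\rfloor+1)\ge W_R(W-W_R)/k.\qquad∎$$

### 5.3 Step 2: Bounding the weighted degree of $R$

**Claim 5.5.** $e\le\xi n$.

*Proof.* Otherwise $W_R/k\ge d+\xi$. By Claim 5.4 there is then $W=O(n)$ with $|\mathcal M_W|\ge(d+\xi/2)(W+1)$.

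Let $c(X,Z)$ be the leading coefficient of $R$ in $Y$. Choose $x_0\in\mathbb F$ with $c(x_0,Z)\ne0$, and put $J=\lfloor W/k\rfloor$.

For an $\mathbb F[Z]$-combination $G$ of $\mathcal M_W$, division by $R$ gives $c^JG\equiv G_1\pmod R$ with $\deg_YG_1<d$. The map $G\mapsto G_1$ is $\mathbb F[Z]$-linear, with coefficients of degree $O(1)$.

Require that $(X-x_0)^{W+1}$ divide $G_1$. This imposes $d(W+1)$ equations. Lemma 5.2 gives a bounded solution $G\neq0$, and $R\nmid G$ by Claim 5.4.

For all but $O(1)$ values $z\in S$ we have $c(x_0,z)\ne0$. For these, $G[z]$ is divisible by $(X-x_0)^{W+1}$ and has degree at most $W$, so it is zero. This contradicts Claim 5.3. ∎

### 5.4 Step 3: Agreement is spread over the sheets

**Claim 5.6.** $\sum_x\min\{\pi_x,m_x/d\}\ge(\alpha-\xi)n$.

*Proof.* Let $I=\{x:\pi_x>m_x/d\}$. We must show that $\sum_{x\in I}(\pi_x-m_x/d)\le\xi n$. Choose an integer $M=O(1)$ with $M\ge d$ and $(W_R+n+1)/M\le\xi n/2$.

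For $x\in I$, consider multiplication by $R$ on the free $\mathbb F[Z]$-module
$$\mathbb F[Z][X',Y']/(X',Y')^M.$$
Its matrix has size $O(1)$ and entries of degree $O(1)$. Its kernel is spanned by the monomials of degree at least $M-m_x$, so its corank is at most $m_xM$.

Let $g_x(Z)$ be a nonzero minor of maximal size. Border this minor with one further row and with the column representing $G$. This gives at most $m_xM$ linear forms in $G$, with coefficients of degree $O(1)$. By Cramer's rule, their vanishing implies
$$g_x(Z)\,G\in(R)+(X',Y')^M.\tag{5.2}$$

Impose these equations for all $x\in I$ on combinations $G$ of $\mathcal M_W$, where
$$W=\Big\lceil\frac Md\sum_{x\in I}m_x\Big\rceil+W_R+n .$$
There are at most $M\sum_Im_x\le Mdn$ equations. There are at least $d(W-W_R)\ge M\sum_Im_x+dn$ unknowns. So there is a bounded solution $G$ with $R\nmid G$.

By Claim 5.3, $G[z]$ is a nonzero polynomial of degree at most $W$ for all but $O(1)$ values $z\in S$. By (5.2), it vanishes to order at least $M$ at each $x\in I\cap A_z$ with $g_x(z)\ne0$. Each $g_x$ has $O(1)$ roots. Averaging over $S$ gives
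$$\sum_{x\in I}\pi_x\le\frac WM+O\Big(\frac nN\Big)\le\sum_{x\in I}\frac{m_x}d+\xi n.\qquad∎$$

### 5.5 Step 4: A second polynomial with high multiplicities

A *witness of order* $\theta\ge1$ is a bounded polynomial $G$, not divisible by $R$, such that
$$\operatorname{wdeg}G\le\big((d-1)\theta+1\big)k+C_0e$$
and
$$\operatorname{mult}_xG\ge\theta(m_x-1)+1\qquad\text{whenever }m_x\ge1 .$$

**Claim 5.7.** For a suitable constant $C_0$, there is a witness of order at most $\theta_d$.

*Proof.* Subscripts $X,Y,Z$ on $R$ denote partial derivatives.

**The inseparable case.** Suppose $R_Y=0$. If also $R_Z=0$, then $R_X\ne0$, since an irreducible polynomial is not a $p$-th power. Differentiating $R[z]=0$ then gives $R_X[z]=0$ for all $z\in S$, contrary to Claim 5.3.

So $R_Z\ne0$. Because $R_Y=0$, the polynomial $R_Z$ is also the $Z$-derivative of $R$ in local coordinates. Hence $\operatorname{mult}_xR_Z\ge m_x$, and $R_Z$ is a witness of order 1.

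**The separable case.** Suppose $R_Y\ne0$. Over the ring $\mathbb F[X,Y,Z,1/R_Y]$ there is a unique power series $y(T)=Y+\sum_{j\ge1}y_jT^j$ with
$$R(X,y(T),Z+T)=R(X,Y,Z).$$
Write $R(X,Y+U,Z+T)=\sum_{a,b}R_{a,b}U^aT^b$, and put $N_j=R_Y^{2j-1}y_j$. Comparing coefficients of $T^j$ gives
$$N_j=-\sum R_{a,b}\,R_Y^{a+2b-2}\,N_{i_1}\cdots N_{i_a}.\tag{5.3}$$
The sum is over $a,b\ge0$ with $a+2b\ge2$, and over positive $i_1,\dots,i_a$ with sum $j-b$. In particular, each $N_j$ is a polynomial.

Let $f(T)=Y+\sum_{j=1}^ly_jT^j$, and define
$$\begin{aligned}H(T)&=R_Y^{d(2l-1)}R(X,f(T),Z+T)\\&=\sum_{a,b}R_{a,b}\,T^b\,R_Y^{(d-a)(2l-1)}\Big(\sum_{j=1}^lN_jR_Y^{2(l-j)}T^j\Big)^a.\end{aligned}\tag{5.4}$$
The coefficients of $H$ are bounded polynomials, and so is $N_{l+1}$.

*Degrees.* Say that a polynomial has *type* $(s,t)$ if its weighted degree is at most $s(W_R-k)+tk$. Types add under multiplication. The polynomial $R_{a,b}$ has type $(1,1-a)$, and in particular $R_Y$ has type $(1,0)$. By (5.3) and induction, $N_j$ has type $(2j-1,1)$. By (5.4), every coefficient of $H$ has type $(d(2l-1)+1,\,1)$. Type $(\theta,1)$ means weighted degree at most $((d-1)\theta+1)k+\theta e$.

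*Multiplicities.* Fix $x$ with $m_x\ge1$. Repeat the construction for
$$\tilde R(X',Y',Z)=R(x+X',\,w(x,Z)+Y',\,Z).$$
This time let type $(s,t)$ mean multiplicity at least $s(m_x-1)+t$. Again $\tilde R_{a,b}$ has type $(1,1-a)$. So $\tilde N_j$ and the coefficients of $\tilde H$ have the same types as above.

By uniqueness, $\tilde y(T)=y(T)-w(x,Z+T)$, and also $\tilde R_{Y'}=R_Y$. Since $w(x,Z+T)$ has degree at most $l$ in $T$, subtracting it commutes with truncation at degree $l$. Therefore $\tilde H=H$ and $\tilde N_{l+1}=N_{l+1}$.

We have shown two things:

- Any coefficient of $H$ not divisible by $R$ is a witness of order $d(2l-1)+1$.
- If $R\nmid N_{l+1}$, then $N_{l+1}$ is a witness of order $2l+1$.

*Some coefficient of $H$ is not divisible by $R$.* Suppose otherwise. By Claim 5.3, choose $z\in S$ with $R_Y[z]\ne0$. Substituting $(Y,Z)=(P_z,z)$ into $f$ gives $f_z\in\mathbb F(X)[T]$, of degree at most $l$, with $R(X,f_z(T),z+T)=0$.

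Put $v=f_z(Z-z)$. Then $Y-v$ divides $R$ in $\mathbb F(X)[Y,Z]$, so $R$ is an $\mathbb F(X)$-multiple of $Y-v$. Hence $v(X,z')=P_{z'}$ for all $z'\in S$. Interpolating at $l+1$ such values shows that $v\in\mathbb F[X,Z]$ and $\deg_Xv\le k$. So $R$ is trivial, contrary to assumption.

This proves the claim, except in the binary case with $d=2$ and $R_Y\neq0$.

**The binary case with $d=2$.** We need order at most $2l+1$, so we may assume $R\mid N_{l+1}$. Write $R=c\cdot(Y^2+BY+D)$ with $c\in\mathbb F[X,Z]$ and $B,D\in\mathbb F(X,Z)$. Note that $\deg_Xc\le e$.

Let $E$ be the fraction field of $\mathbb F[X,Y,Z]/(R)$. It is a separable quadratic extension of $\mathbb F(X,Z)$. The Hasse derivatives $\partial^{(j)}$ in $Z$ extend uniquely to $E$, and they satisfy
$$\partial^{(j)}Y=y_j,\qquad\partial^{(i)}\partial^{(j)}=\binom{i+j}i\partial^{(i+j)}.$$
By uniqueness they commute with the automorphism $Y\mapsto Y+B$. Write $B_j=\partial^{(j)}B$ and $D_j=\partial^{(j)}D$.

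We have $y_{l+1}=0$ in $E$. Since $l+1$ is a power of two, $\binom{l+1+i}i$ is odd for $0\le i\le l$. Applying $\partial^{(i)}$ and then the automorphism gives
$$y_j=0\ \text{ and }\ B_j=0\qquad\text{for }l<j\le2l+1.\tag{5.5}$$

Suppose $B_j=D_j=0$ for all $j>2l$. Then
$$f(T)^2+B(X,Z+T)f(T)+D(X,Z+T)$$
is a polynomial over $E$ of degree at most $2l$ in $T$. By (5.5) it is divisible by $T^{2l+2}$, so it is zero. Then $R$ divides every coefficient of $H$, which we have excluded.

So there is a least $j>2l$ with $(B_j,D_j)\ne(0,0)$. We have $j\le2l+\deg_ZR$. Indeed, subtracting from $B(X,Z+T)$ or $D(X,Z+T)$ its Taylor polynomial of degree $2l$ leaves a fraction whose numerator has at most that degree in $T$. Put
$$G=c^{\,j+1}(B_jY+D_j).$$
This is a nonzero bounded polynomial of $Y$-degree at most 1, so $R\nmid G$. Its weighted degree is at most $2k+(j+1)e$.

In local coordinates, with $w=w(x,Z)$,
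$$\tilde R/c=Y'^2+BY'+(w^2+Bw+D).$$
Take the $j$-th Hasse derivative in $Z$, holding $X'$ and $Y'$ fixed. Since $j>2l$, and $B_i=0$ for $l<i<j$, the result is $B_j(Y'+w)+D_j=G/c^{j+1}$.

By the Leibniz rule, $G$ is therefore a polynomial combination of Hasse $Z$-derivatives of $\tilde R$. Each of these has multiplicity at least $m_x$. So $G$ is a witness of order 1. ∎

### 5.6 Step 5: Counting zeros

Let $G$ be a witness of order $\theta\le\theta_d$, and put $\nu=(d-1)\theta+1$. For all but $O(1)$ values $z\in S$, the polynomial $G[z]$ is nonzero. Count its zeros on $A_z$, average over $z$, and use Claim 5.5. This gives
$$\sum_{x:\,m_x\ge1}\pi_x\big(\theta(m_x-1)+1\big)\le\nu\rho n+(C_0+1)\xi n.\tag{5.6}$$

Define $\psi(t)=\nu t-d\theta\,\varphi_d(t)$. This function is convex, with $\psi(0)=0$ and initial slope 1, so it is increasing. At the multiples of $1/d$,
$$\psi(m/d)=\frac md\big(\theta(m-1)+1\big).$$

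Let $t_x=\min\{\pi_x,m_x/d\}$. If $m_x\ge1$, convexity gives $\psi(t_x)\le\pi_x(\theta(m_x-1)+1)$. If $m_x=0$, then $\psi(t_x)=0$. Jensen's inequality, Claim 5.6 and (5.6) now give
$$\psi(\alpha-\xi)\le\nu\rho+(C_0+1)\xi .$$

Divide by $\nu$. Since $\varphi_d$ is 1-Lipschitz and symmetric, and $d\theta/\nu$ increases with $\theta$, we obtain
$$1-\rho-\delta\le\sigma_d(\delta)+C_1\xi .$$

By hypothesis, $1-\rho-\delta>\sigma_d(\delta)$ for $d\ge2$. The same holds for $d=1$, because $\sigma_1=0$. Step 1 allows only finitely many values of $d$. So a small enough $\xi$ gives a contradiction, and Theorem 5.1 is proved. ∎

## 6 Matching the Bounds

**Corollary 6.1.** Suppose $\delta_0\in(0,1)$ and $1-\rho-\delta_0\ge\sigma_d(\delta_0)$ for all $d\ge2$. Then $\delta^*_l(\rho)\ge\delta_0$. If the binary value of $\theta_2$ is used, the conclusion is $\delta^*_{l,2}(\rho)\ge\delta_0$.

*Proof.* As $d\to\infty$ we have $\sigma_d(t)\to t(1-t)$, so $\delta_0\le1-\sqrt\rho$. All slopes of $\sigma_d$ exceed $-1$, so $t+\sigma_d(t)$ is strictly increasing. Hence Theorem 5.1 applies to each $\delta<\delta_0$.

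Suppose $|S_\delta(\mathbf u)|>C(N+1)$, where $N>l$. Then one polynomial $v$ accounts for close pairs at $N$ distinct values of $z$. A coordinate with $w(x,Z)\ne v(x,Z)$ is an error for at least $N-l$ of them. Therefore $\Delta(\mathbf u,V)\le\delta N/(N-l)$, which is at most $\delta+\gamma$ for a large constant $N$. ∎

### 6.1 Proof of Theorem 1.3

The upper bound follows from Theorem 1.2, with $k+1=\lfloor\rho q\rfloor$ and $q\to\infty$.

For the lower bound we show that $\sigma_d(t)\le t-t^3/(8l)$ for $t\in(0,1)$. If $d\le2/t$, then $(d-1)\theta_d+1\le2ld^2\le8l/t^2$, and (5.1) gives
$$\sigma_d(t)\le t\Big(1-\frac1{(d-1)\theta_d+1}\Big)\le t-\frac{t^3}{8l}.$$
If $d>2/t$, then
$$\sigma_d(t)\le\frac d{d-1}\,t(1-t)\le\frac{t(1-t)}{1-t/2}\le t-\frac{t^2}2 .$$

The value $\delta_0=\frac{1-\rho}2+\frac{(1-\rho)^3}{128l}$ satisfies $2\delta_0-\delta_0^3/(8l)\le1-\rho$. So Corollary 6.1 applies. ∎

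### 6.2 Proof of Theorem 1.5

Let $(\rho,\delta_0)$ be either $(t/r^2,\,1-t)$ or $(1-2t+t/r^2,\,t)$. In both cases
$$1-\rho-\delta_0=t(1-r^{-2}).$$

Apply Lemma 4.3 with $j=1$, using Item 1 in the first case and Item 2 in the second. In both cases $\lambda_0=tr$ and $\alpha_1-\rho_1=r^{-1}-r^{-3}$. So every $\delta\in(\delta_0,1-\rho)$ fails linearly.

For $l=1$ we have $\theta_d=d+1$, and so $\sigma_d=(1+1/d)\varphi_d$. By symmetry and Corollary 6.1, it remains to show that $\sigma_d(t)\le t(1-r^{-2})$ for all $d\ge2$.

- If $d\le r$, then (5.1) gives $\sigma_d(t)\le t(1-d^{-2})$.
- If $d>r\ge3$, then $\sigma_d(t)\le\frac{r+2}{r+1}\,t(1-\tau_r)=t(1-r^{-2})$.
- If $d>r=2$, the target is $\frac{3t}4\ge\frac3{10}$. We have $\sigma_3\le\frac8{27}$, and $\sigma_d\le\frac3{10}$ for $d\ge5$. Finally $\sigma_4(t)=\frac54(\frac t4+\frac18)\le\frac{3t}4$, because $t\ge\frac5{14}$. ∎

For the bounds at rate $\frac12$ in Remark 1.1, the same estimates give $\sigma_d(\frac{11}{42})\le\frac5{21}$ for all $d$, with equality at $d=4$. Lemma 4.3 with Item 2 and $r=3$ gives the upper bound $\frac9{34}$.

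### 6.3 Proof of Theorem 1.4

The case $K=2$ is contained in Theorem 1.5. Let $K=2^j\ge4$, and let $\delta_0$ be the stated maximum.

Apply Lemma 4.3 with Item 1 and $r=2$. The curve has degree $K-1$, with $\rho_1=\frac1{4K}$ and $\alpha_1=\frac12$. Thus
$$\lambda_0(\alpha_1-\rho_1)=\min\Big\{(2K-1)\rho,\ \frac{2K-1}{4K-1}(1-\rho)\Big\}=1-\rho-\delta_0 .$$
So every $\delta\in(\delta_0,1-\rho)$ fails linearly.

For the converse, the binary value $\theta_2=2K-1$ gives
$$\sigma_2(\delta_0)=\frac{2K-1}{2K}\min\{\delta_0,1-\delta_0\}=1-\rho-\delta_0 .$$
For $d\ge3$ we have $\sigma_d\le\frac d{d-1}\varphi_d\le\frac13$, since $\varphi_3\le\frac29$ and $\varphi_d\le\frac14$. On the stated range of rates,
$$1-\rho-\delta_0\ge\min\Big\{\frac{2K-1}{5K},\ \frac57\cdot\frac{2K-1}{4K-1}\Big\}\ge\frac13 .$$
Corollary 6.1 completes the proof. ∎

## References

- [AGG26] O. Alrabiah, R. Goyal, V. Guruswami. Combinatorial limitations of list-decoding Reed–Solomon codes. arXiv:2611.07607.
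- [BCHKS25] E. Ben-Sasson, D. Carmon, U. Haböck, S. Kopparty, S. Saraf. On proximity gaps for Reed–Solomon codes. ECCC TR25-169.
- [BCIKS20] E. Ben-Sasson, D. Carmon, Y. Ishai, S. Kopparty, S. Saraf. Proximity gaps for Reed–Solomon codes. FOCS 2020; J. ACM, 2023.
- [BGKS20] E. Ben-Sasson, L. Goldberg, S. Kopparty, S. Saraf. DEEP-FRI: Sampling outside the box improves soundness. ITCS 2020.
- [BKR10] E. Ben-Sasson, S. Kopparty, J. Radhakrishnan. Subspace polynomials and limits to list decoding of Reed–Solomon codes. IEEE Trans. Inf. Theory, 2010.
- [CWYZ26] A. Chiesa, G. Weissenberg, E. Yogev, K. Z. Zheng. Affine combiners for Reed–Solomon proximity gaps. arXiv:2611.15128.
- [DKT26] Q. Dao, S. D. Kominers, J. Thaler. Preprint, 2026. Bound as quoted in [LXYZ26, Table 1].
- [GK15] L. Guth, N. H. Katz. On the Erdős distinct distances problem in the plane. Ann. of Math., 2015.
- [GS99] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inf. Theory, 1999.
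- [Jer26] F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. arXiv:2609.05870.
- [LXYZ26] S. Li, C. Xing, C. Yuan, R. Zhu. On proximity gaps for one-point algebraic geometric codes. arXiv:2610.39256.
- [SUZ97] L. Szpiro, E. Ullmo, S. Zhang. Équirépartition des petits points. Invent. Math., 1997.
- [SV86] K.-O. Stöhr, J. F. Voloch. Weierstrass points and curves over finite fields. Proc. London Math. Soc., 1986.
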